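# Routing under Sequential Individual Rationality: Nearly Tight Approximability for a Common Destination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared ride is sequentially individually rational (SIR) if its fare can be split so that no pickup leaves any passenger worse off. Gopalakrishnan, Mukherjee, and Tulabandhula introduced this notion and asked how to assign passengers with a common destination to SIR routes at minimum total vehicle-miles. We nearly determine the approximability of this problem, for arbitrary metrics and an unlimited fleet of vehicles with a common capacity.

When the detour sensitivities of the $n$ passengers are polynomially bounded relative to the operating cost, we give a randomized $(\log n)^{1+o(1)}$-approximation and prove NP-hardness within a factor $\Omega(\log n)$. In general, the difficulty is governed by the number $\Lambda$ of binary scales spanned by the total sensitivity on board. We show that (a) a ratio of $\Lambda\log^4\Lambda\cdot2^{O(\sqrt{\log\log n})}$ is achievable, (b) a prescribed pickup order improves this to $O(\Lambda\log^2\Lambda)$, and (c) both versions are NP-hard to approximate within $\Omega(\Lambda)$, and within $n^{1-\epsilon}$ for unrestricted sensitivities. These lower bounds use unequal sensitivities. We also show that (d) deciding whether a single SIR route exists is NP-hard in metric spaces, even for identical sensitivities, which answers a question of those authors.

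## 1. Introduction

Each additional pickup on a shared ride brings in another payer and delays everyone already on board. Gopalakrishnan et al. (2016) proposed that the first effect should outweigh the second at every pickup, and called this requirement sequential individual rationality (SIR). They characterized the routes on which it can be met, and showed how to divide the fare fairly on those routes.

An operator must still find such routes. The same authors therefore posed the problem of allocating passengers with a common destination to SIR routes of minimum total length. They proved exact optimization for a single vehicle NP-hard, and left open the complexity of feasibility in metric spaces. To our knowledge, no nontrivial approximation guarantee was known.

Two features separate this problem from classical vehicle routing. First, the detour that a vehicle may take shrinks as it fills up. Second, removing a passenger can make a feasible route infeasible, because two small detours merge into a large one. Passengers thus act as stepping stones for loaded vehicles, and each stone can be used only once. In particular, one cannot cover the passengers with overlapping routes and then delete the duplicates.

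*We aim to determine how closely an efficient algorithm can approach the minimum vehicle-miles when every route must satisfy SIR exactly.*

### 1.1. Our Contributions

All results concern a common destination in a metric space, and the optimization results allow any number of vehicles of capacity $c$. The parameter $\Lambda$, defined in Section 2, is $O(\log n)$ for polynomially bounded sensitivities and $O(\log c)$ for identical ones.

(a) In Section 3, we give a randomized algorithm with ratio $\Lambda\log^4\Lambda\cdot2^{O(\sqrt{\log\log n})}$ (Theorem 1). The main idea is a *hand-over*. Where vehicles of very different loads compete for stepping stones, each takes over the itinerary of a heavier one, so that a few new vehicles relieve all of them. One step uses the recent strong thin tree algorithm of OpenAI (2026).

(b) When pickups must respect a given total or partial order, we obtain a deterministic $O(\Lambda\log^2\Lambda)$-approximation (Theorem 2). The ratio is $O(\log c)$ if the sensitivities are at most a constant times the operating cost.

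(c) In Section 4.1, we show that the existence of a single SIR-feasible route is NP-complete in metric spaces (Theorem 3).

(d) In Section 4.2, we show that both versions are NP-hard to approximate within $\Omega(\Lambda)$ (Theorem 4). This gives hardness $\Omega(\log n)$ for polynomially bounded sensitivities, and $n^{1-\epsilon}$ for unrestricted ones. The hard instances have unequal sensitivities.

### 1.2. Related Work

The model and the problem are due to Gopalakrishnan et al. (2016). They also solve the totally ordered, uncapacitated problem *without* SIR in polynomial time. Theorem 4 shows that SIR destroys this tractability. Biswas et al. (2017) study the effect of SIR on profit experimentally.

Incremental detours form the regret metric of Friggstad and Swamy (2014), who give a constant-factor approximation for covering clients by paths of bounded total regret. Zhao and Xiao (2026) improve the factor to 4. That constraint is independent of the load and survives the removal of clients, whereas SIR has neither property.

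We borrow several techniques. Assigning stops to windows of a walk by a matching comes from the work of An et al. (2010) on the bottleneck asymmetric TSP, and we use it with costs as in Shmoys and Tardos (1993). Our filtering step follows Lin and Vitter (1992). To round circulations, we combine the sampling of Goemans et al. (2009) with the thin tree method of Asadpour et al. (2017). Our choice of hand-over points is analogous to the approximately stable committees of Jiang et al. (2020). The hardness gadget adapts the two-commodity flow reduction of Even et al. (1976).

## 2. A Model for SIR-Feasible Allocation

Let $\mathcal N$ be a set of $n$ passengers, with pickup points $S_v$ and a common destination $D$ in a metric space. We write $AB$ for the distance between $A$ and $B$. The operating cost per unit distance is $\alpha_{op}>0$, and passenger $v$ has detour sensitivity $\alpha_v\ge0$. All data are rational. Put

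$$r_v=S_vD,\qquad w_v=\alpha_v/\alpha_{op},\qquad \delta(u,v)=S_uS_v+r_v-r_u .$$

We call $w_v$ the *weight* of $v$. The incremental detour $\delta$ is nonnegative and obeys the triangle inequality.

A *route* is a sequence $(v_1,\dots,v_k)$ of distinct passengers, who are picked up in that order and taken to $D$. Its length is $r_{v_1}+\sum_{j\ge2}\delta(v_{j-1},v_j)$. Gopalakrishnan et al. (2016, Theorem 1 and equation (13)) show that a route admits a budget-balanced SIR cost sharing scheme if and only if

$$\Big(1+\sum_{i<j}w_{v_i}\Big)\,\delta(v_{j-1},v_j)\le r_{v_j},\qquad 2\le j\le k. \tag{1}$$

Such a route is *SIR-feasible*. Every contiguous part of it is also SIR-feasible.

**Definition 1.** Given a capacity $2\le c\le n$, `SIR-Allocation` is the problem of partitioning $\mathcal N$ into SIR-feasible routes of at most $c$ passengers each, with minimum total length $\mathrm{OPT}$. In `Ordered-SIR-Allocation`, every route must also be increasing in a given strict partial order $\prec$.

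The order can represent, for instance, request times. Our bounds are stated in terms of

$$\Lambda=2+\Big\lfloor\log_2\frac{1+c\,w_{\max}}{1+w_{\min}}\Big\rfloor .$$

**Example 1.** Let $r_v=w_v=1$ for all $v$. If $S_1S_2=S_2S_3=1/3$ and $S_1S_3=2/3$, then $(1,2,3)$ is SIR-feasible but $(1,3)$ is not.

Next, take $k\ge2$ locations at pairwise distance $3/k$, with $k$ passengers each, and let $c=n=k^2$. Without SIR, one route of length less than $4$ suffices. Under SIR, a vehicle can change location only with fewer than $k/3$ passengers on board, so at least $3k/4$ vehicles are needed. The unconstrained optimum can thus underestimate $\mathrm{OPT}$ by a factor $\Omega(\sqrt n)$.

## 3. Approximating the Optimal Allocation

**Theorem 1.** *There is a randomized algorithm that runs in expected polynomial time and always returns a feasible solution to* `SIR-Allocation` *of length at most $\Lambda\log^4\Lambda\cdot2^{O(\sqrt{\log\log n})}\cdot\mathrm{OPT}$.*

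**Theorem 2.** `Ordered-SIR-Allocation` *has a deterministic polynomial time algorithm with approximation ratio $O\big(\Lambda\cdot\min\{\log^2\Lambda,\ 1+w_{\max}\}\big)$.*

Both algorithms first plan walks separately for each scale of load. They then use hand-overs to limit the demand for each stepping stone, and a matching to decide which vehicle picks up whom. The lemmas below are proved in Appendix A.

### 3.1. A Linear Programming Relaxation

**Lemma 1.** *At the loss of a factor $5/2$, we may assume that $1\le r_v<2$ for all $v$.*

We make this assumption for the rest of the section. It implies $\mathrm{OPT}\ge n/c$.

For each *level* $a\in\{0,\dots,\Lambda-1\}$, let $\varepsilon_a=2^{1-a}/(1+w_{\min})$. The digraph $G_a$ on $\mathcal N\cup\{D\}$ has:

- an arc $(D,v)$ of cost $1$ and an arc $(v,D)$ of cost $0$, for every passenger $v$;
- an arc $(u,v)$ of cost $(1+w_u)\delta(u,v)$, whenever $u\ne v$ and $\delta(u,v)\le\varepsilon_a$ (and $u\prec v$ in the ordered version).

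For a circulation $x$, let $x^+(S)$ denote the flow leaving $S$, and let $x(v)=x^+(\{v\})$.

Each level $a$ is given an interval $J_a$ of levels that starts at $a$. We use two families of intervals, each with a parameter $\kappa$.

- *Tails.* Here $J_a=\{a,\dots,\Lambda-1\}$ and $\kappa=1$.
- *Dyadic intervals.* Here $J_0$ contains all levels. For $a\ge1$, $J_a$ consists of the levels in $[a,a+2^j)$, where $2^j$ is the largest power of two dividing $a$. We set $\kappa=\lceil\log_2\Lambda\rceil+1$.

The relaxation has a nonnegative circulation $x^a$ in each $G_a$, and variables $y_{v,i}\ge0$. Writing $Y_{v,a}=\sum_{i\in J_a}y_{v,i}$, it is

$$\begin{aligned}
Z=\min\ \ &\sum_a \mathrm{cost}(x^a)+\kappa\sum_{v,i}\varepsilon_iw_vy_{v,i}\\
\text{s.t.}\ \ &\textstyle\sum_i y_{v,i}=1,\qquad x^a(v)=Y_{v,a} &&\text{for all } v,a,\\
&(x^a)^+(S)\ge Y_{v,a} &&\text{for all } a \text{ and } v\in S\subseteq\mathcal N .
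\end{aligned}\tag{2}$$

It can be solved in polynomial time, since $\Lambda$ is polynomial in the input size and the last constraints can be separated by minimum cuts.

**Lemma 2.** *We have $Z\le5(1+w_{\max})\Lambda\,\mathrm{OPT}$ for tails, and $Z\le9\kappa\Lambda\,\mathrm{OPT}$ for dyadic intervals. From an optimal solution, one can compute levels $a(v)$ such that*

$$Y_{v,a(v)}\ge\frac1{2\kappa}\quad\text{for all }v,\qquad M:=\sum_v\varepsilon_{a(v)}w_v\le\frac{2Z}{\kappa}.$$

### 3.2. From Circulations to Tracks

**Definition 2.** A *track* of level $a$ is a walk in $G_a-D$. Its cost is $1$ plus the cost of its arcs. A *track system of congestion $\theta$* is a collection of tracks in which

- each passenger is visited at most $\theta$ times in total by the tracks of any one level, and
- each passenger $v$ has a designated *home visit* on a track of level $a(v)$.

**Lemma 3.** *One can compute a track system of congestion $2\kappa\sigma$ and total cost at most $2\kappa\sigma Z$. In the ordered version, $\sigma=1$ and the time is polynomial. In the unordered version, $\sigma=2^{O(\sqrt{\log\log n})}$ and the expected time is polynomial.*

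### 3.3. Hand-Overs Between Tracks

The levels were rounded separately, so a passenger may be visited $\theta\Lambda$ times overall. By (1), a vehicle carrying weight $L$ needs a pickup for roughly every $1/L$ units of detour. We can therefore regard $L\,\delta(u,v)$ as its demand for the stepping stone $u$.

**Definition 3.** A *schedule* partitions the arcs of a track system into walks, called *runs*, and *books* each passenger $v$ at one visit to $v$ on one run. Runs consisting of a single visit are allowed. The *load* $L(e)$ of an arc $e$ is the weight booked on its run up to and including the visit at its tail. The schedule is *light* if

$$\sum_{e\text{ leaving }v}L(e)\,\delta(e)\le\frac16\qquad\text{for all }v\in\mathcal N. \tag{3}$$

Enforcing (3) by simply cutting the tracks into short pieces could take about $\theta\Lambda M$ extra runs. The next lemma avoids the factor $\Lambda$. A vehicle that has become too heavy for its own track is still light on a track of higher level, where detours are smaller. Shifting all vehicles upward requires replacements only at the lowest levels.

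**Lemma 4.** *Given a system of $t$ tracks with congestion $\theta$, one can compute in polynomial time a light schedule with*

*(i) at most $t+12\theta M$ runs, in the ordered version;*

*(ii) at most $t+O\big(\theta^2\log^2(\theta\Lambda)\big)M$ runs, in the unordered version.*

### 3.4. From Runs to SIR-Feasible Routes

**Lemma 5.** *Given a light schedule with $k$ runs on a track system of cost $\Gamma$, one can compute in polynomial time a feasible allocation of length at most $2k+12\Gamma+2n/c$.*

*Proof of Theorems 1 and 2.* Apply Lemmas 1–5 in turn. We have $t\le\Gamma\le2\kappa\sigma Z$ and $\theta=2\kappa\sigma$.

In the ordered version, $\theta M\le4Z$, so the resulting length is $O(\kappa Z+\mathrm{OPT})$. Tails give the ratio $O((1+w_{\max})\Lambda)$, and dyadic intervals give $O(\Lambda\log^2\Lambda)$.

In the unordered version, use dyadic intervals, so that $M\le18\Lambda\,\mathrm{OPT}$. The resulting length is

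$$O\big(\kappa^2\sigma^2\log^2(\kappa\sigma\Lambda)\big)\,\Lambda\,\mathrm{OPT}\ \le\ \Lambda\log^4\Lambda\cdot2^{O(\sqrt{\log\log n})}\cdot\mathrm{OPT}.\qquad\square$$

## 4. Hardness in Metric Spaces

### 4.1. Finding One SIR-Feasible Route is Hard

The feasibility reduction of Gopalakrishnan et al. (2016) violates the triangle inequality. We avoid this by adding dummy passengers who must occupy the early positions of the route, where (1) is lenient.

**Theorem 3.** *Deciding whether all passengers can be arranged in a single SIR-feasible route is NP-complete in metric spaces, even if $\alpha_v=\alpha_{op}$ for all $v$.*

### 4.2. Approximating the Optimal Allocation is Hard

Our second reduction repeats one formula at many scales of load. If the formula is satisfiable, the same vehicles pass through all the scales. Otherwise, each scale ends a number of routes proportional to the size of the formula.

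**Theorem 4.** *There is a constant $\gamma_0>0$ such that* `SIR-Allocation`*, and* `Ordered-SIR-Allocation` *with a total order, are NP-hard to approximate within*

*(i) $\gamma_0\Lambda_0$ on instances with $\Lambda\le\Lambda_0$, for every sufficiently large constant $\Lambda_0$;*

*(ii) $\gamma_0\log n$ on instances with $1\le w_v\le O(n)$;*

*(iii) $n^{1-\epsilon}$ on unrestricted instances, for every fixed $\epsilon>0$.*

*Parts (ii) and (iii) also hold with $c=n$.*

Both theorems are proved in Appendix B. Together, Theorems 1 and 4 give the following.

**Corollary 1.** *Fix $k\ge2$ and suppose $\mathrm{NP}\ne\mathrm{ZPP}$. The best ratio achievable in expected polynomial time for* `SIR-Allocation` *with $\alpha_v\le n^k\alpha_{op}$ is $(\log n)^{1+o(1)}$.*

## 5. Concluding Remarks

Our lower bounds rely on individual passengers who are highly sensitive to detours. Such a passenger cannot simply be replaced by many ordinary ones, because they could be divided among several vehicles. For identical sensitivities, our algorithms apply, but we have not ruled out a constant-factor approximation.

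It also remains open whether the lower-order factors in Theorems 1 and 2 can be removed, and what can be achieved when passengers have different destinations.

## Appendix A. Proofs from Section 3

We use two standard facts. First, a minimum cost circulation problem with integer bounds on the flows through arcs and vertices has an integral optimum whenever it is feasible. Second, by Hoffman's theorem, a circulation between arc bounds $\ell\le u$ exists if, for every vertex set, the total of $\ell$ on leaving arcs is at most the total of $u$ on entering arcs.

### A.1. Proof of Lemma 1

Cutting a route between consecutive passengers $u,v$ preserves feasibility and adds $r_u-S_uS_v\le\min\{r_u,r_v\}$ to the length. Passengers with $r_v=0$ can therefore ride alone at no loss.

Group the others by $\lfloor\log_2r_v-\xi\rfloor$, with $\xi$ uniform in $[0,1)$. Cut an optimal solution wherever the group changes. If $\{r_u,r_v\}=\{r,r'\}$ with $r\le r'$, the expected increase at this pair is at most

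$$r\log_2(r'/r)\le\frac{r'-r}{\ln2}\le\frac32S_uS_v.$$

So, for some $\xi$, the optima of the groups sum to at most $\frac52\mathrm{OPT}$. There are $O(n)$ distinct groupings, and we try them all. In each group, we divide all distances by the smallest $r_v$. $\square$

### A.2. Proof of Lemma 2

In both families, each set $\{q,\dots,\Lambda-1\}$ is a union of at most $\kappa$ intervals $J_a$. For dyadic intervals with $q\ge1$, start with $J_q$ and repeatedly take the interval beginning at the next uncovered level. The largest power of two dividing the starting level increases each time. Also, each level lies in at most $\kappa$ dyadic intervals: $J_0$, and at most one for each power of two below $\Lambda$.

Take an optimal allocation, with $m$ routes and total detour $\delta^*$. Then $m+\delta^*\le\mathrm{OPT}$. On a route $(v_1,\dots,v_k)$, let $\lambda_j=1+\sum_{i\le j}w_{v_i}$. Give $v_j$ the level $\ell(v_j)$ defined by

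$$2^{\ell(v_j)}\le\frac{\lambda_j}{1+w_{\min}}<2^{\ell(v_j)+1}.$$

Levels are nondecreasing along the route, and (1) gives $\delta(v_j,v_{j+1})<2/\lambda_j\le\varepsilon_{\ell(v_j)}$. The passengers of level $i$ on one route have total weight below $2^{i+1}(1+w_{\min})=4/\varepsilon_i$. Hence

$$\sum_v\varepsilon_{\ell(v)}w_v\le4\Lambda m. \tag{4}$$

Set $y_{v,\ell(v)}=1$. On each route, the passengers with levels in $J_a$ form a contiguous segment. If it is nonempty, closing it through $D$ gives a cycle of $G_a$. Let $x^a$ be the sum of these cycles. This solution is feasible for (2), and the second term of its objective is at most $4\kappa\Lambda m$.

For tails, the first term is at most $\Lambda\big(m+(1+w_{\max})\delta^*\big)$. For dyadic intervals, each route arc is used at most $\kappa$ times, so by (4) the first term is at most $\Lambda m+\kappa(\delta^*+4\Lambda m)$. Both bounds on $Z$ follow.

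Now take an optimal solution of (2). For each $v$, let $q$ be the largest level with $\sum_{i\ge q}y_{v,i}\ge1/2$. Then $\sum_{i\le q}y_{v,i}>1/2$, so $\varepsilon_q\le2\sum_i\varepsilon_iy_{v,i}$. One of the at most $\kappa$ intervals making up $\{q,\dots,\Lambda-1\}$ has $Y_{v,a}\ge1/(2\kappa)$. Let $a(v)$ be its starting level. Since $\varepsilon_{a(v)}\le\varepsilon_q$, we obtain $M\le2Z/\kappa$. $\square$

### A.3. Proof of Lemma 3

Fix a level $a$ for which $U=\{v:a(v)=a\}$ is nonempty. Put $x=2\kappa x^a$ and $\theta_0=2\kappa$. Then $x(v)\le\theta_0$ for every passenger, and $x^+(S)\ge1$ for every $S\subseteq\mathcal N$ that meets $U$.

**Ordered version.** Compute a minimum cost integral circulation that sends at most $\theta_0$ units through each passenger, and at least one unit through each member of $U$. It costs at most $\mathrm{cost}(x)$. Since $G_a-D$ is acyclic, it decomposes into cycles through $D$. Deleting $D$ gives the tracks.

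**Unordered version.** We use three known results.

- *Splitting off* (Frank 1989, Jackson 1988). For every arc $(s,v)$ of a loopless Eulerian digraph, there is an arc $(u,s)$ such that replacing the two by $(u,v)$ preserves the local arc-connectivity between all vertices other than $s$.
- *Cut counting* (Karger and Stein 1996). For integer $j\ge1$, a connected graph on $m$ vertices has $O(m^{2j})$ cuts of size at most $j$ times the minimum.
- *Thin trees* (OpenAI 2026). There are a constant $C$ and a deterministic polynomial time algorithm that, given a $K$-edge-connected loopless multigraph, finds a spanning tree containing at most a $C/K$ fraction of every cut. We take $C\ge1$ to be a power of two.

Call an integral circulation $z$ in $G_a$, viewed as a multigraph, a *$(K,\theta,b)$-network* if

- every member of $U$ has $K$ arc-disjoint paths to $D$,
- $z(v)\le\theta K$ for every passenger $v$, and
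- $\mathrm{cost}(z)\le bK$.

We construct one with $K$ polylogarithmic, and then reduce $K$ to $1$.

*The core of a network.* Let $R$ consist of $D$ and all passengers having $K$ arc-disjoint paths to $D$ in $z$. Split off all other vertices completely, discarding loops. Admissible pairs can be found by maximum flow computations. The result is a $K$-arc-connected Eulerian digraph $H$ on $R$, which we call the *core*.

After deleting cycles, the arcs of $H$ correspond to arc-disjoint simple paths of $z$ whose interiors avoid $R$. Give each arc the cost of its path. Any circulation in $H$ then expands to one in $G_a$ of equal cost.

Every $v\notin R$ lies on fewer than $K$ of these paths. Otherwise, consider any $S\subseteq\mathcal N$ containing $v$. If $S$ meets $R$, then $z^+(S)\ge K$ by the definition of $R$. If it does not, all the paths through $v$ leave $S$, and again $z^+(S)\ge K$. Menger's theorem would then put $v$ in $R$.

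*Step 1: sampling.* Let $c_0$ be a large constant, and let $s$ be the least positive integer with $2^s\ge4C$ and $2^{s^2}\ge c_0\ln(n+1)$. Put

$$f=2^s,\qquad K_0=f^s,\qquad K_1=(n+1)^2K_0 .$$

Round $2K_1x$ to an integral circulation, changing each arc by at most one and not increasing the cost. Since $G_a$ has fewer than $K_1$ arcs, this gives a $(K_1,3\theta_0,2\,\mathrm{cost}(x))$-network of polynomial size.

Keep each arc of its core independently with probability $2/(n+1)^2$. For $j\ge1$, there are $O((n+1)^{2j+2})$ directed cuts with between $jK_1$ and $(j+1)K_1$ arcs. By the Chernoff bound, the number of arcs kept in such a cut deviates from its mean by more than a third with probability at most $2e^{-2jK_0/27}$.

For large $c_0$, a union bound, a second Chernoff bound, and Markov's inequality show that all of the following hold with probability at least $1/2$:

- every directed cut keeps between $2/3$ and $4/3$ of its expected number of arcs;
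- at most $12\theta_0K_0$ kept paths contain an arc leaving any given passenger;
- the kept arcs cost at most $16K_0\,\mathrm{cost}(x)$.

In that event, every cut has at least $K_0$ kept arcs leaving it, and at most twice as many leaving as entering. Hoffman's theorem gives a circulation with value $1$ or $2$ on each kept arc and $0$ elsewhere. It expands to a $(K_0,24\theta_0,32\,\mathrm{cost}(x))$-network. We can test whether we have obtained such a network, and we repeat until we do.

*Step 2: thinning.* We show how to turn a $(K,\theta,b)$-network, where $K\ge f$ is a power of $f$, into a

$$\big(K/f,\ \max\{12C\theta,\,2f\},\ 8Cb\big)\text{-network}.$$

Let $d(S)$ be the number of arcs of the core $H$ leaving $S$, which equals the number entering $S$. The underlying undirected graph is $2K$-edge-connected.

Successively remove $K/(2C)$ spanning trees from it, each containing at most a $C/K$ fraction of every cut. This is possible because at least half of every cut always remains, so the remaining graph is $K$-edge-connected.

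Let $F$ be the union of the $2K/f$ cheapest of these trees, and let $\rho=4C/f\le1$. Then $\mathrm{cost}(F)\le\rho\,\mathrm{cost}(H)$. For every nonempty $S\subsetneq R$, the number of arcs of $F$ crossing $S$ in either direction lies between $2K/f$ and $\rho\,d(S)$.

By Hoffman's theorem, $H$ has a circulation between $\mathbf 1_F$ and $\mathbf 1_F+\rho$. It costs at most $2\rho\,\mathrm{cost}(H)$ and sends at most $2\rho\,d(\{v\})$ through each $v$. Hence there is an integral circulation of no greater cost, with values between $\mathbf 1_F$ and $2$, that sends at most

$$\lceil2\rho\,d(\{v\})\rceil\le3\rho\,d(\{v\})$$

through each $v$. Here we used $\rho\,d(\{v\})\ge\rho K\ge1$.

This circulation contains $F$ and is balanced, so at least $K/f$ units leave every cut of $H$. Its expansion costs at most $2\rho bK=8Cb\cdot K/f$. It sends at most $3\rho\theta K=12C\theta\cdot K/f$ through each passenger in $R$, and at most $2K=2f\cdot K/f$ through each passenger outside $R$. This is the required network.

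*Step 3: extracting tracks.* Applying Step 2 a total of $s$ times gives a $(1,\sigma\theta_0,\sigma\,\mathrm{cost}(x))$-network, where

$$\sigma=32f(12C)^s=2^{O(\sqrt{\log\log n})}.$$

The component of $D$ contains $U$. Cutting an Euler tour of this component at its visits to $D$ gives the tracks.

In both versions, summing the costs over all levels completes the proof. $\square$

### A.4. Proof of Lemma 4

We describe each run as the movement of a vehicle. Write $\mu_v=\varepsilon_{a(v)}w_v$, so that $M=\sum_v\mu_v$.

**Part (i).** Process the passengers in a linear extension of $\prec$, keeping one vehicle on each track in progress. Define the potential $\Phi$ as the sum, over these tracks, of the vehicle's load times the $\varepsilon_a$ of the track's level.

At passenger $v$, put an empty vehicle on each track that starts at $v$. Book $v$ on the vehicle at its home visit, which raises $\Phi$ by $\mu_v$. Retire the vehicles whose tracks end at $v$.

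Number the tracks that continue from $v$ as $1,\dots,m$, in nondecreasing order of their levels $a_1,\dots,a_m$. Let $L_i$ be the load on track $i$. While $\sum_i\varepsilon_{a_i}L_i>1/6$, perform the following *shift*:

- move the vehicle on each track $i$ to track $i+\theta$, retiring it if $i+\theta>m$;
- put empty vehicles on the first $\min\{\theta,m\}$ tracks.

At most $\theta$ of these tracks share a level, so $\varepsilon_{a_{i+\theta}}\le\varepsilon_{a_i}/2$. A shift therefore at least halves the sum, and lowers $\Phi$ by more than $1/12$. After $\Lambda$ shifts at $v$, all its vehicles would be empty, so the loop ends. At that point, (3) holds at $v$.

The potential is nonnegative and rises by $M$ in total. Thus there are at most $12M$ shifts, each of which starts at most $\theta$ runs.

**Part (ii).** Here there is no order in which to process the passengers. We choose all hand-over points, called *hubs*, in advance. Let $\Delta=\theta\Lambda$, which bounds the number of visits to any passenger.

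*Fractional hubs.* For $\pi\in[0,1]^{\mathcal N}$ and a subwalk $Q$ of a track, let $\pi(Q)$ be the sum of $\pi$ over the visits of $Q$, including both ends. Let $\mathcal Q(u,v)$ be the set of subwalks from the home visit of $u$ to a visit to $v$, allowing a single visit when $u=v$. Define

$$F_v(\pi)=\sum_u\mu_u\sum_{Q\in\mathcal Q(u,v)}\max\{0,\,1-\pi(Q)\}.$$

By Brouwer's theorem, the map

$$\pi_v\mapsto\min\big\{1,\max\{0,\ \pi_v+F_v(\pi)-1/24\}\big\}$$

has a fixed point. There, $\pi_v=1$ is impossible, because it implies $F_v=0$. So $F_v\le1/24$ for all $v$, with equality whenever $\pi_v>0$. It follows that

$$\frac1{24}\sum_v\pi_v=\sum_v\pi_vF_v(\pi)\le\sum_u\mu_u=M.$$

For the inequality, note that the visits to which a fixed $u$ contributes form a subwalk of total $\pi$-value less than $1$.

Each $F_v$ is a sum of polynomially many maxima of linear functions. Linear programming therefore finds, in polynomial time, a vector $\pi\in[0,1]^{\mathcal N}$ with $\sum_v\pi_v\le24M$ and $F_v(\pi)\le1/24$ for all $v$.

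*Integral hubs.* Lay the visits of each track end to end on a line, giving each visit to $v$ length $\pi_v$. Divide the line into windows of length $1/4$, ignoring the incomplete remainder. A passenger *hits* a window if one of its visits overlaps the window in positive length.

A track visits each passenger at most $\theta$ times, so $4\theta\pi$ is a fractional hitting set for the windows. Each passenger hits at most $5\Delta$ windows. By the greedy bound of Lovász (1975), we can find a hitting set $\mathcal H$ with

$$|\mathcal H|\le(1+\ln5\Delta)\cdot96\,\theta M.$$

These are the hubs. A subwalk with $\pi(Q)\ge1/2$ contains a whole window, and hence a hub. Therefore,

$$\sum_u\mu_u\cdot\big|\{Q\in\mathcal Q(u,v):Q\text{ contains no hub}\}\big|\le2F_v(\pi)\le\frac1{12}\qquad\text{for all }v. \tag{5}$$

*The runs.* Book each hub on its own single-visit run, and every other passenger at its home visit. Away from hubs, vehicles follow their tracks, and each track that starts at a non-hub receives an empty vehicle.

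Let $s=\lceil\log_2(12\Delta)\rceil$. At each hub, number the visits that have an outgoing arc in nondecreasing order of level. A vehicle arriving at visit $i$ leaves along the outgoing arc of visit $i+\theta s$, and retires if there is no such visit. Every outgoing arc that receives no vehicle in this way starts a new run.

Each hand-over raises the level by at least $s$, so these rules create no closed loops. Each track start accounts for at most one run. The total number of runs is therefore at most

$$t+(\theta s+1)|\mathcal H|=t+O(\theta^2\log^2\Delta)M.$$

We claim that a vehicle leaving a hub with load $L$ on a track of level $a$ has $\varepsilon_aL\le2^{-s}$. This is clear for a new vehicle. Otherwise, it arrived on a track of level $a'\le a-s$. By induction along the run and by (5), $\varepsilon_{a'}L\le2^{-s}+1/12\le1$, which proves the claim.

Finally, split each load in (3) into the part carried from the last hub and the part booked since. These parts contribute at most $\Delta2^{-s}\le1/12$ and, by (5), at most $1/12$. The schedule is light. $\square$

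### A.5. Proof of Lemma 5

Let $A=\sum\delta(u,v)$ and $A'=\sum w_u\delta(u,v)$, summed over all arcs of the runs. Then $A+A'\le\Gamma$.

*Choosing stepping stones.* Lay the arcs of each run end to end on a line, giving arc $e$ length $L(e)\delta(e)$. Divide the line into windows of length $1/6$, ignoring the incomplete remainder.

Form a bipartite multigraph between windows and passengers. Whenever an arc $e$ with tail $u$ overlaps a window in positive length, join that window to $u$ by an edge of cost $w_u/L(e)$. Give this edge a fractional value equal to six times the overlap.

Every window then has total value $1$, and by (3) every passenger has total value at most $1$. The fractional cost is at most $6A'$. By the integrality of bipartite matching, we can match all windows to distinct passengers at cost at most $6A'$.

Pick up each matched passenger at the visit that defines its matching edge, and each unmatched passenger where it was booked. Every passenger is now picked up exactly once.

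*Bounding the detours.* Let $u_1,u_2,\dots$ be the pickups along one run. In the ordered version, they are increasing, since $\prec$ is transitive. Write $\delta_j=\delta(u_j,u_{j+1})$, and let $L_j$ be the load of the arc leaving the visit at which $u_j$ is picked up.

Consider the arcs between the pickups of $u_j$ and $u_{j+1}$. On the line, the first has length at most $1/6$, by (3). The others have total length less than $2/6$. Otherwise they would contain a whole window, and so an intermediate pickup. Since loads are nondecreasing along a run, the triangle inequality gives

$$L_j\delta_j<\tfrac12. \tag{6}$$

*Cutting into routes.* Scan the pickups of each run. Start a new route whenever the current one has $c$ passengers, or the next pickup would violate (1). The resulting routes are feasible. There are at most $n/c$ cuts of the first kind.

Consider a cut of the second kind, between $u_j$ and $u_{j+1}$. Let $I$ index the matched passengers of the route that ends there. Its unmatched passengers have total weight at most $L_j$. For $i\in I$, we have $0<L_i\le L_j$, so (6) gives $\delta_j<1/(2L_i)$. Since (1) fails and $r_{u_{j+1}}\ge1$,

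$$1<\delta_j\Big(1+L_j+\sum_{i\in I}w_{u_i}\Big)\le\delta_j+\frac12+\frac12\sum_{i\in I}\frac{w_{u_i}}{L_i}.$$

Thus $2\delta_j+\sum_{i\in I}w_{u_i}/L_i>1$. Distinct cuts involve distinct detours and distinct matching edges, so there are at most $2A+6A'$ such cuts.

Each route has length at most $2$ plus its detours. The total length is therefore at most

$$2\big(k+n/c+2A+6A'\big)+A\le2k+12\Gamma+2n/c.\qquad\square$$

## Appendix B. Proofs from Section 4

### B.1. Proof of Theorem 3

Membership in NP is clear. We reduce from the Hamiltonian path problem in a graph with $\nu\ge3$ vertices.

Create one passenger for each vertex and $\nu-2$ dummy passengers, so that $n=2\nu-2$. Set $r_v=w_v=1$ for all $v$. Adjacent vertices are at distance $1/n$, and all other pairs of passengers are at distance $2/n$. This is a metric.

Condition (1) says that the move into position $j$ has length at most $1/j$. So moves along edges are always allowed, and other moves are allowed exactly when $j\le\nu-1$.

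Every move into or out of a dummy has length $2/n$. A dummy therefore cannot be last, and its position must be at most $\nu-2$. Hence the dummies fill the first $\nu-2$ positions, and the remaining passengers follow a Hamiltonian path. Conversely, the dummies followed by any Hamiltonian path form an SIR-feasible route. $\square$

### B.2. Proof of Theorem 4

Consider formulas with $\nu$ variables and $5\nu/3$ clauses, in which each clause has three distinct variables and each variable occurs five times. By Feige (1998), there is a constant $\gamma>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

*The passengers.* Given such a formula and an integer $T\ge1$, put $h=1/(60T)$ and $B_p=60T\cdot10^p$.

- For each $p=0,\dots,T$, layer $6p$ contains one *anchor* for each variable, of weight $6B_p$, and one for each clause, of weight $4B_p$.
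- For each *stage* $p=0,\dots,T-1$ and each literal, there is a *chain* of five *stones* of weight $1$, one in each of layers $6p+1,\dots,6p+5$. Each occurrence of the literal is assigned its own stone of the chain.

Thus $n=\Theta(\nu T)$. Let $c$ be any capacity with $6T+1\le c\le n$. For the ordered version, use any total order that refines the layers.

*The metric.* Define an acyclic digraph with the following arcs in stage $p$.

- *Red arcs*, of length $1/(7B_p)$, lead from each variable's anchor in layer $6p$, along each of its two chains, to its anchor in layer $6p+6$.
- *Blue arcs*, of length $1/(5B_p)$, lead from each clause's anchor in layer $6p$ to its three occurrence stones, and from these to its anchor in layer $6p+6$.

For passengers in different layers, let $g(u,v)=g(v,u)$ be the minimum of $h$ and the directed distance from the earlier passenger to the later one. For distinct passengers in the same layer, let $g(u,v)=h$. Writing $\ell(v)$ for the layer of $v$, set

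$$S_uS_v=h\,|\ell(u)-\ell(v)|+g(u,v),\qquad r_v=1+h\,(6T-\ell(v))\in[1,\,1.1].$$

We check that $S_uS_v\le S_uS_z+S_zS_v$ for distinct $u,v,z$. If $\ell(z)$ is strictly between $\ell(u)$ and $\ell(v)$, this follows from the triangle inequality for directed distances. If $z$ shares a layer with $u$ or $v$, one $g$-term on the right equals $h$. In the remaining case, the layer terms on the right exceed the one on the left by at least $2h$. Finally, $|r_u-r_v|\le S_uS_v\le r_u+r_v$. So we have a metric.

If $\ell(u)<\ell(v)$, then $\delta(u,v)=g(u,v)\le h$. Otherwise, $\delta(u,v)\ge h$.

*Satisfiable formulas.* Fix a satisfying assignment, and use the following routes.

- For each variable, one route visits all its anchors and, in each stage, the chain of its false literal. In stage $p$, the factor in (1) is at most $1+5T+\frac{20}{3}B_p\le7B_p$.
- For each clause, one route visits all its anchors and, in each stage, its occurrence stone for one true literal. In stage $p$, the factor is at most $1+T+\frac{40}{9}B_p\le5B_p$.
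- For each variable, one route collects the unused stones of its true literal in layer order. The factor is at most $1+5T\le1/h$.

All these routes satisfy (1), the capacity, and the order. Each has length at most $1.1+6Th=1.2$. Hence $\mathrm{OPT}\le4.4\nu$.

*Formulas far from satisfiable.* Take any feasible allocation, ordered or not. Call an anchor *stuck* if no other anchor follows it on its route. Fix a stage $p$, and consider the anchors in layer $6p$.

After picking up a variable anchor, a vehicle can only take detours of at most $1.1/(6B_p)$. This is less than each of $1/(5B_p)$, $2/(7B_p)$, and $h$. So, from the anchor and from each of the first four stones of a chain, it can only follow a single red arc. If the anchor is not stuck, the vehicle therefore picks up all five stones of one chain immediately afterward. Declare the literal of that chain false. Assign arbitrary values to variables whose anchors are stuck.

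After picking up a clause anchor, a vehicle can only take detours of at most $1.1/(4B_p)$. This is less than both $2/(7B_p)$ and $h$. Its next pickup, if any, must be one of the clause's three occurrence stones.

Suppose a clause is violated by our assignment, and none of its variables has a stuck anchor. Then each of its occurrence stones is immediately preceded on its route by a variable anchor or a stone. So the clause's anchor is stuck.

At least $5\gamma\nu/3$ clauses are violated, and each stuck anchor accounts for at most five of them. Thus every stage has at least $\gamma\nu/3$ stuck anchors. Each route contains at most one stuck anchor and has length at least $1$. Hence $\mathrm{OPT}\ge\gamma\nu T/3$.

*Choosing $T$.* The two cases differ by a factor greater than $\gamma T/14$, and the construction takes time polynomial in $\nu$ and $T$.

For (i), take $c=6T+1$. Then $\Lambda=\Theta(T)$, and we let $T$ be a small constant multiple of $\Lambda_0$. For (ii), take $T=\lceil\log_{10}\nu\rceil=\Theta(\log n)$, so that $w_{\max}=6B_T=O(n)$. For (iii), take $T=\nu^k$ for a sufficiently large constant $k$, so that $T=\Theta(n^{k/(k+1)})$. $\square$
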